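# A SHORT CONVERGENCE PROOF FOR AN INERTIAL METHOD FOR SYSTEMS OF SPLIT GENERALIZED MIXED EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Alakoya, Taiwo and Mewomo for a system of monotone split generalized mixed equilibrium problems and finitely many multivalued demicontractive mappings in real Hilbert spaces. As in their work, a common solution is assumed to exist, the mappings satisfy the endpoint and demiclosedness conditions and are defined where the algorithm evaluates them, and the parameters obey the usual control conditions. The proof examines one inequality at the indices where the error fails to contract by a prescribed factor. It needs no preliminary proof of boundedness and no auxiliary lemma on real sequences. In the solution set, each linear operator is paired with the equilibrium problem of the same index. An example shows that the theorem fails under the stricter readings of the original definition.

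**Key Words and Phrases:** Inertial algorithm, split generalized mixed equilibrium problem, multivalued demicontractive mapping, viscosity approximation, strong convergence.

**2020 Mathematics Subject Classification:** 47J25, 47H10, 65K15, 90C33.

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $H$, together with $f:C\times C\to\mathbb R$, $P:C\to H$ and $\phi:C\to\mathbb R\cup\{+\infty\}$. We write $GMEP(f,P,\phi)$ for the set of points $x\in\operatorname{dom}\phi$ with
$$f(x,y)+\langle Px,y-x\rangle+\phi(y)-\phi(x)\ge0\quad\text{for all }y\in C. \tag{1.1}$$
Finding such a point is the *generalized mixed equilibrium problem*. The case $P=0$, $\phi=0$ is the equilibrium problem of Blum and Oettli [6].

A *split system* links $m$ such problems in a Hilbert space $H_1$ to $m$ such problems in a Hilbert space $H_2$ through bounded linear operators $A_i:H_1\to H_2$. Its solution set is
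$$\Omega=\{x: x\in GMEP(f_i,P_i,\phi_i)\text{ and }A_ix\in GMEP(g_i,Q_i,\varphi_i)\text{ for }1\le i\le m\}. \tag{1.2}$$

Karahan and Jolaoso [11] gave a weakly convergent method for the case $P_i=Q_i=0$. Alakoya, Taiwo and Mewomo [1] treated the general system together with fixed point constraints for multivalued demicontractive mappings. Their method combines an inertial step, Moudafi's viscosity approximation [15], and a step size of the type of López et al. [12], which does not involve $\|A_i\|$. Their main result [1, Theorem 3.4] is that the method converges strongly. A related problem with multiple output sets is studied in [9].

The proof in [1] has four stages. It shows that the iterates are bounded, uses this bound to derive a recursion for the squared error, identifies weak cluster points, and applies a lemma of Saejung and Yotkaew [16] on real sequences. We know of no other proof of this theorem. The shortest arguments we know for related methods follow the same plan. Their last stage uses the lemmas of Xu [18] and Maingé [13], as in [3], or a lemma of the type of He and Yang [10], as in [17]; see also [4, Lemma 3.1]. The closest general framework is that of Aoyama and Kohsaka [2] for sequences of quasinonexpansive mappings.

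Here we dispense with the first stage and with the lemmas of the last. Let $a_n$ be the distance from the $n$th iterate to the expected limit, $\alpha_n$ the viscosity weight, and $\mu$ the contraction constant. Maingé's idea [13] is to look at the indices where $a_n$ increases, and to compare any other index with the last such one. We use the larger set of indices at which
$$a_{n+1}^2>\bigl(1-(1-\mu)\alpha_n\bigr)a_n^2. \tag{1.3}$$
If this set is finite, convergence is immediate, so the eventually monotone case needs no analysis of its own. If it is infinite, one inequality shows in turn that, along this set, the iterates are bounded, the residuals vanish and $a_n\to0$. The equilibrium problems are also handled more briefly: one resolvent inequality replaces the two separate limit arguments of [1, Lemma 3.7].

Apart from textbook facts, we quote only that the resolvents in the algorithm are well defined. Our hypotheses, listed in Section 3, are implied by those of [1]. The statement printed in [1] needs three clarifications, one of which is that its solution set must be read as (1.2). They are explained in Remark 3.7.

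## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The metric projection $P_K$ onto a nonempty closed convex set $K\subset H$ is nonexpansive, and $\langle x-P_Kx,y-P_Kx\rangle\le0$ for $x\in H$, $y\in K$. Let $CB(H)$ be the family of nonempty closed bounded subsets of $H$, with the Pompeiu–Hausdorff metric $\mathcal H$.

**Definition 2.1.** Let $K\subset H$ be nonempty, closed and convex, let $S:K\to CB(H)$, and put $F(S)=\{p\in K:p\in Sp\}$.

(i) $S$ is *$k$-demicontractive*, where $0\le k<1$, if $F(S)\neq\emptyset$ and
$$\mathcal H(Su,Sp)^2\le\|u-p\|^2+k\operatorname{dist}(u,Su)^2\quad\text{for }u\in K,\ p\in F(S).$$

(ii) $S$ satisfies the *endpoint condition* if $Sp=\{p\}$ whenever $p\in F(S)$.

(iii) $I-S$ is *demiclosed at zero* if $u_n\in K$, $u_n\rightharpoonup\bar x$, $v_n\in Su_n$ and $u_n-v_n\to0$ together imply $\bar x\in F(S)$.

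**Assumption 2.2.** The mapping $P$ is continuous and monotone, $\phi$ is proper, convex and lower semicontinuous, and for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Under this assumption, for each $r>0$ and $x\in H$ there is exactly one $u\in\operatorname{dom}\phi$ such that
$$f(u,y)+\langle Pu,y-u\rangle+\phi(y)-\phi(u)+\frac1r\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C. \tag{2.1}$$
This standard fact (see [6, 8, 19]; it is recalled in this form in [1, Section 2]) defines the *resolvent* $T_r^fx:=u$. Comparing (1.1) with (2.1), we see that $p\in GMEP(f,P,\phi)$ if and only if $T^f_rp=p$.

The next two lemmas are known in substance, and we prove them for completeness. The description of fixed point sets by half-spaces follows [5], and the inner product form of demicontractivity goes back to [14]. Lemma 2.3(ii) expresses the weak–strong closedness of the graph of the maximal monotone operator attached to a bifunction; cf. [7, Proposition 2.1].

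**Lemma 2.3.** *Let Assumption 2.2 hold, and write $E=GMEP(f,P,\phi)$ and $T_r=T_r^f$.*

(i) *For each $r>0$,*
$$E=\{p\in H:\langle x-T_rx,\,T_rx-p\rangle\ge0\text{ for all }x\in H\}.$$
*In particular, $E$ is closed and convex.*

(ii) *If $x_n\rightharpoonup\bar x$, $\liminf r_n>0$ and $x_n-T_{r_n}x_n\to0$, then $\bar x\in E$.*

*Proof.* Write (2.1) for $T_rx$ with $y=T_sx'$, and for $T_sx'$ with $y=T_rx$. On adding, the terms in $\phi$ cancel, and the monotonicity of $f$ and $P$ gives
$$\Bigl\langle\frac{x-T_rx}{r}-\frac{x'-T_sx'}{s},\ T_rx-T_sx'\Bigr\rangle\ge0. \tag{2.2}$$

(i) For $p\in E$, take $x'=p$ in (2.2). Conversely, if $p$ lies in the right-hand set, the choice $x=p$ gives $T_rp=p$.

(ii) Take $x=x_n$, $r=r_n$, $x'=\bar x$ and $s=1$ in (2.2). The first factor tends strongly to $T_1\bar x-\bar x$, and the second tends weakly to $\bar x-T_1\bar x$. Hence $-\|\bar x-T_1\bar x\|^2\ge0$. $\square$

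**Lemma 2.4.** *If $S:K\to CB(H)$ is $k$-demicontractive and satisfies the endpoint condition, then*
$$F(S)=\{p\in K:2\langle u-v,u-p\rangle\ge(1-k)\|u-v\|^2\text{ for all }u\in K,\ v\in Su\}.$$
*In particular, $F(S)$ is closed and convex.*

*Proof.* For $p\in F(S)$ and $v\in Su$ we have
$$\|v-p\|^2\le\mathcal H(Su,\{p\})^2\le\|u-p\|^2+k\|u-v\|^2.$$
Expanding the left side with $v-p=(u-p)-(u-v)$ gives the stated inequality. Conversely, that inequality with $u=p$ forces $Sp=\{p\}$. $\square$

## 3. Main results

Let $H_1,H_2$ be real Hilbert spaces. For $1\le i\le m$ we assume the following.

- The triples $(f_i,P_i,\phi_i)$ and $(g_i,Q_i,\varphi_i)$ satisfy Assumption 2.2 on nonempty closed convex sets $C_i\subset H_1$ and $D_i\subset H_2$, and $A_i:H_1\to H_2$ is bounded and linear.
- The set $K_i\subset H_1$ is closed and convex, $S_i:K_i\to CB(H_1)$ is $k$-demicontractive and satisfies the endpoint condition, and $I-S_i$ is demiclosed at zero.
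- The mappings $h_n:H_1\to H_1$ are Lipschitz with a common constant $\mu\in[0,1)$ and converge pointwise to $h$.
- The set $\Gamma:=\Omega\cap\bigcap_{i=1}^mF(S_i)$ is nonempty, where $\Omega$ is given by (1.2).

The parameters $r_{n,i},s_{n,i}>0$, $\tau_n\in(0,1]$, $\epsilon_n\ge0$ and the weights are subject to these conditions:

- (C1) each of $(\beta_{n,i})_{i=0}^m$, $(\delta_{n,i})_{i=0}^m$ and $(\alpha_n,\xi_n,\gamma_n)$ consists of positive numbers with sum $1$;
- (C2) for $1\le i\le m$, the sequences $\beta_{n,i}$, $(\delta_{n,0}-k)\delta_{n,i}$, $r_{n,i}$, $s_{n,i}$, $\tau_n$, $\xi_n$ and $\gamma_n$ have positive lower limits;
- (C3) $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\epsilon_n/\alpha_n\to0$.

**Algorithm 3.1** (cf. [1, Algorithm 3.1]).

**Step 0.** Take $x_0,x_1\in H_1$ and put $n=1$.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$.

**Step 2.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

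**Step 3.** For $1\le i\le m$, put
$$e_{n,i}=(I-T^{g_i}_{s_{n,i}})A_iw_n,\qquad z_{n,i}=w_n-\lambda_{n,i}A_i^*e_{n,i},\qquad t_{n,i}=T^{f_i}_{r_{n,i}}z_{n,i}.$$
Here $\lambda_{n,i}=\tau_n\|e_{n,i}\|^2/\|A_i^*e_{n,i}\|^2$ if $e_{n,i}\ne0$, and $\lambda_{n,i}\ge0$ is arbitrary otherwise.

**Step 4.** Put
$$\begin{cases}u_n=\beta_{n,0}w_n+\sum_{i=1}^m\beta_{n,i}t_{n,i},\\ y_n=\delta_{n,0}u_n+\sum_{i=1}^m\delta_{n,i}v_{n,i},\quad\text{with any }v_{n,i}\in S_iu_n,\\ x_{n+1}=\alpha_nh_n(x_n)+\xi_nx_n+\gamma_ny_n.\end{cases}$$
Increase $n$ by one and go to Step 1.

**Remark 3.2.** For $p\in\Gamma$, Lemma 2.3(i) gives
$$\langle A_i^*e_{n,i},w_n-p\rangle=\|e_{n,i}\|^2+\langle e_{n,i},T^{g_i}_{s_{n,i}}A_iw_n-A_ip\rangle\ge\|e_{n,i}\|^2. \tag{3.1}$$
Thus $e_{n,i}\neq0$ implies $A_i^*e_{n,i}\ne0$, and $\lambda_{n,i}$ is well defined. As in [1], Step 4 presupposes that $u_n$ lies in the domain of each $S_i$. This is automatic when $K_i=H_1$.

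**Theorem 3.3.** *Suppose that the assumptions above and* (C1)–(C3) *hold. Let $\{x_n\}$ be generated by Algorithm 3.1, so that in particular $u_n\in\bigcap_iK_i$ for all $n$. Then $\{x_n\}$ converges strongly to the unique point $\hat x\in\Gamma$ with $\hat x=P_\Gamma h(\hat x)$.*

Fix $c>0$ and $N$ such that, for $n\ge N$, all the quantities in (C2) are at least $c$ and $\epsilon_n\le1$. The proof uses two properties of the residual
$$R_n=\sum_{i=1}^m\bigl(\|w_n-z_{n,i}\|^2+\|z_{n,i}-t_{n,i}\|^2+\|u_n-v_{n,i}\|^2\bigr).$$

**Lemma 3.4.** *For $p\in\Gamma$ and $n\ge N$, we have $\|y_n-p\|^2\le\|w_n-p\|^2-cR_n$.*

*Proof.* We omit the index $n$. By (3.1) and the choice of $\lambda_i$,
$$\langle w-z_i,z_i-p\rangle=\lambda_i\langle A_i^*e_i,w-p\rangle-\lambda_i^2\|A_i^*e_i\|^2\ge\lambda_i(1-\tau)\|e_i\|^2\ge0.$$
Also $\langle z_i-t_i,t_i-p\rangle\ge0$, by Lemma 2.3(i). Hence
$$\|w-p\|^2\ge\|w-z_i\|^2+\|z_i-p\|^2\ge\|w-z_i\|^2+\|z_i-t_i\|^2+\|t_i-p\|^2,$$
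and the convexity of $\|\cdot\|^2$ gives
$$\|u-p\|^2\le\|w-p\|^2-\sum_{i=1}^m\beta_i\bigl(\|w-z_i\|^2+\|z_i-t_i\|^2\bigr). \tag{3.2}$$
Next expand the squared norm of $y-p=(u-p)-\sum_{i=1}^m\delta_i(u-v_i)$. Lemma 2.4 bounds the cross term and the Cauchy–Schwarz inequality bounds the last term, so
$$\|y-p\|^2\le\|u-p\|^2-\bigl[(1-k)-(1-\delta_0)\bigr]\sum_{i=1}^m\delta_i\|u-v_i\|^2. \tag{3.3}$$
Since $\beta_i\ge c$ and $(\delta_0-k)\delta_i\ge c$, the claim follows from (3.2) and (3.3). $\square$

**Lemma 3.5.** *If $R_n\to0$ and $x_n\rightharpoonup\bar x$ along the same subsequence, then $\bar x\in\Gamma$.*

*Proof.* All limits are taken along the subsequence. Since $\|w_n-x_n\|\le\epsilon_n\to0$ and $R_n\to0$, the points $w_n$, $z_{n,i}$, $t_{n,i}$, and hence $u_n$, differ from $x_n$ by strongly null sequences. So they all converge weakly to $\bar x$. Demiclosedness gives $\bar x\in F(S_i)$, and Lemma 2.3(ii) applied to $z_{n,i}$ gives $\bar x\in GMEP(f_i,P_i,\phi_i)$.

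If $e_{n,i}\ne0$, then $\|w_n-z_{n,i}\|=\tau_n\|e_{n,i}\|^2/\|A_i^*e_{n,i}\|$. So in all cases, for $n\ge N$,
$$c\|e_{n,i}\|\le\|A_i\|\,\|w_n-z_{n,i}\|\to0.$$
Lemma 2.3(ii) applied to $A_iw_n\rightharpoonup A_i\bar x$ now gives $A_i\bar x\in GMEP(g_i,Q_i,\varphi_i)$. $\square$

*Proof of Theorem 3.3.* By Lemmas 2.3 and 2.4, $\Gamma$ is closed and convex. The limit $h$ is $\mu$-Lipschitz, so the contraction $P_\Gamma h$ has a unique fixed point $\hat x$. Put
$$a_n=\|x_n-\hat x\|,\qquad b_n=\langle h_n(\hat x)-\hat x,\,x_n-\hat x\rangle,\qquad d_n=h_n(x_n)-x_n,$$
and let $\kappa=1-\mu$ and $M=2+\sup_n\|h_n(\hat x)-\hat x\|<\infty$. Then $|b_n|\le Ma_n$. Writing
$$d_n=\bigl(h_n(x_n)-h_n(\hat x)\bigr)+\bigl(h_n(\hat x)-\hat x\bigr)-(x_n-\hat x),$$
we obtain
$$\langle d_n,x_n-\hat x\rangle\le b_n-\kappa a_n^2,\qquad\|d_n\|\le M(1+a_n). \tag{3.4}$$
Let $n\ge N$. Lemma 3.4 and $\|w_n-\hat x\|\le a_n+\epsilon_n$ give
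$$\|y_n-\hat x\|^2\le a_n^2+\epsilon_n(1+a_n)^2-cR_n. \tag{3.5}$$
Now $x_{n+1}=(1-\gamma_n)\bigl(x_n+\frac{\alpha_n}{1-\gamma_n}d_n\bigr)+\gamma_ny_n$, and $1-\gamma_n\ge\xi_n\ge c$. By convexity,
$$a_{n+1}^2\le(1-\gamma_n)a_n^2+2\alpha_n\langle d_n,x_n-\hat x\rangle+\frac{\alpha_n^2}{c}\|d_n\|^2+\gamma_n\|y_n-\hat x\|^2.$$
Inserting (3.4) and (3.5), we get
$$a_{n+1}^2\le(1-2\kappa\alpha_n)a_n^2-c^2R_n+\alpha_n\bigl(2b_n+\eta_n(1+a_n)^2\bigr), \tag{3.6}$$
where $\eta_n:=\epsilon_n/\alpha_n+M^2\alpha_n/c\to0$.

Consider the set
$$J=\{n\ge N:\ a_{n+1}^2>(1-\kappa\alpha_n)a_n^2\}.$$
If $J$ is finite, then $a_{n+1}^2\le e^{-\kappa\alpha_n}a_n^2$ for all large $n$, and $a_n\to0$ because $\sum\alpha_n=\infty$. Suppose that $J$ is infinite. By (3.6),
$$\kappa a_n^2+\frac{c^2R_n}{\alpha_n}\le2b_n+\eta_n(1+a_n)^2\qquad\text{for }n\in J. \tag{3.7}$$
We use (3.7) three times.

First, $\{a_n\}_{n\in J}$ is bounded. Otherwise, dividing (3.7) by $a_n^2$ along a subsequence with $a_n\to\infty$ and using $|b_n|\le Ma_n$ would give $\kappa\le0$.

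Second, the right side of (3.7) is therefore bounded, so $R_n\to0$ along $J$. Choose a subsequence of $J$ on which $b_n$ tends to $\limsup_{n\in J}b_n$ and $x_n$ converges weakly, say to $\bar x$. By Lemma 3.5, $\bar x\in\Gamma$. Since $h_n(\hat x)\to h(\hat x)$ and $\hat x=P_\Gamma h(\hat x)$,
$$\limsup_{n\in J}b_n=\langle h(\hat x)-\hat x,\,\bar x-\hat x\rangle\le0.$$

Third, (3.7) now shows that $a_n\to0$ along $J$. By (3.6), also $a_{n+1}\to0$ as $n\to\infty$ in $J$.

Finally, for $n>\min J$ let $j(n)$ be the largest element of $J$ below $n$. We have $a_{l+1}\le a_l$ for every $l\ge N$ outside $J$, and $j(n)\to\infty$. Hence $a_n\le a_{j(n)+1}\to0$. $\square$

**Remark 3.6.** To recover [1, Theorem 3.4], take $K_i=C_i$, $k=\max_ik_i$ and $\mu=\mu^*$. Conditions (B1)–(B7) of [1] imply (C1)–(C3), and the rule for $\theta_n$ in [1] satisfies Step 1. The following hypotheses of [1] were not used:

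- upper semicontinuity of $g_i$ in its first argument, beyond (A3);
- uniformity of the convergence of $h_n$ on bounded sets (compare [3, Theorem 4.6]);
- the bounds $\liminf\beta_{n,0}>0$, $\sup\tau_n<1$ and $\theta_n\le(n-1)/(n+\theta-1)$.

**Remark 3.7.** Three points in the printed statement of [1] need clarification.

(a) Condition (B6) there includes $0<d\le\epsilon_n$, whereas (B4) and (B7) force $\epsilon_n\to0$. We have omitted this lower bound, which would make the theorem vacuous.

(b) In [1], $S_i$ is defined only on $C_i$, and the algorithm does not itself guarantee $u_n\in C_i$. Theorem 3.3 covers every sequence that the algorithm does generate, and it also covers mappings defined on all of $H_1$.

(c) The inequalities (1.16)–(1.17) of [1] pair $A_i$ with $g_i$, as in (1.2). However, [1, Definition 1.4] also asks that $A_ix\in\bigcap_jD_j$, and the formula printed there for $\Omega$ can be read as requiring $A_ix\in GMEP(g_j,Q_j,\varphi_j)$ for all $i,j$. Example 4.1 shows that the theorem is false in general under either stricter reading.

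No valid case is lost by using (1.2). A stricter reading gives a closed convex set $\Gamma'\subset\Gamma$ and leaves the algorithm unchanged. If $\hat x\in\Gamma'$, then $\hat x=P_{\Gamma'}h(\hat x)$, and Theorem 3.3 gives the conclusion for $\Gamma'$. If $\hat x\notin\Gamma'$, then Theorem 3.3 shows that this conclusion is false.

## 4. Application and example

**4.1 The system with all pairs of constraints.** Suppose that one does want $A_ix\in GMEP(g_j,Q_j,\varphi_j)$ for all $i,j$, and that the resulting common solution set $\Gamma'$ is nonempty. Run Algorithm 3.1 with $m^2$ indices, assigning to the pair $(i,j)$ the data $(f_i,P_i,\phi_i)$, $A_i$, $S_i$ and $(g_j,Q_j,\varphi_j)$. The solution set of this enlarged system is $\Gamma'$. Under the hypotheses of Theorem 3.3 for that system, the iterates converge strongly to the fixed point of $P_{\Gamma'}h$.

**4.2 An example.** Without this enlargement, the additional constraints may fail in the limit.

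**Example 4.1.** Let $H_1=H_2=\mathbb R$, $m=2$ and $C_i=K_i=\mathbb R$, and take
$$D_1=\mathbb R,\qquad D_2=\{0\},\qquad A_1=I,\qquad A_2=0.$$
Let all $f_i,g_i,P_i,Q_i,\phi_i,\varphi_i$ vanish, and let $S_ix=\{x\}$ and $h_n\equiv1$. Then $T_r^{f_i}=I$, $T_s^{g_i}=P_{D_i}$ and $GMEP(g_i,Q_i,\varphi_i)=D_i$. Hence $e_{n,i}=0$ and $y_n=u_n=w_n$ for all $n$.

Starting from $x_0=x_1=1$, every admissible choice of parameters gives $x_n=1$ for all $n$. This agrees with Theorem 3.3, since $\Gamma=\mathbb R$. Under either stricter reading in Remark 3.7(c), the solution set is $\{0\}$, which is nonempty but does not contain the limit.
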